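# A short proof of the adaptive risk bound for affine stochastic delay differential equations

Claude

*Autonomous unpublished manuscript*

A stationary solution of

$$dX(t)=\Big(\gamma_0X(t)+\gamma_rX(t-r)+\int_{-r}^0X(t+u)g(u)\,du\Big)dt+dW(t)$$

is observed up to time $T$. Reiss (2005) showed that a wavelet thresholding estimator recovers $(\gamma_0,\gamma_r,g)$ in $L^\rho$-loss at the rate $(T/\log T)^{-s/(2s+3)}$, uniformly over balls of $B^s_{p,1}$. We give a short proof for the same estimator and the whole range of parameters, including the critical case. The covariance operator is inverted by an explicit formula, the empirical coefficients are treated as Gaussian quadratic forms, and the thresholding error is bounded pointwise by two geometric series.

*Keywords:* Besov space; covariance operator; Gaussian quadratic form; ill-posed inverse problem; wavelet thresholding

## 1. Introduction

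### 1.1. The model

Fix $r>0$, put $I=[-r,0]$, and let $W$ be a standard Brownian motion. We observe on $[-r,T]$ a stationary solution of

$$dX(t)=\Big(\int_IX(t+u)\,da(u)\Big)dt+dW(t),\qquad t\ge0. \tag{1.1}$$

The unknown weight $a$ is a signed measure made up of a density and of atoms at $0$ and $-r$. The noise intensity has been normalized to one by rescaling $X$.

### 1.2. The estimation procedure and its analysis

The covariance function $q_a$ of $X$ determines both the operator and the right-hand side in the Yule–Walker equation $Q_aa=b$. The procedure of Reiss (2005) estimates $b$ by thresholding, integrates this estimate to obtain one of $q_a$, and solves the estimated equation. The main result of that paper, its Theorem 3.3, bounds the risk of the solution. It is also Theorem 3.3 below.

The original proof has three long parts. Each is replaced here by a direct argument.

1. *The covariance operator.* Invertibility was obtained from Fredholm theory, and uniformity from continuity and compactness in $a$. We write down $Q_a^{-1}$ and read off its norm. The smoothness of $b$ comes from an integration by parts.
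2. *The deviation bound.* This was obtained from Gaussian moments of all orders, an enumeration of permutations, uniform decay estimates for derivatives of $q_a$, and a martingale inequality. We do not split $dX$ into drift and noise. Each coefficient is then a single Gaussian quadratic form, which is controlled by an upper bound on the spectral density.
3. *The thresholding error.* This was divided into a bias term and four sums of moments. We use one deterministic pointwise inequality, which includes the bias.

### 1.3. Related approaches

The estimator and the concluding perturbation argument are due to Reiss (2005), who builds on the linear theory of Reiss (2002). We know of no other proof of the theorem. The closest later work, Hoffmann and Reiss (2008), treats $L^2$-loss with independent white noise in operator and data, and takes the mapping properties of the operator as hypotheses.

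Our tools have classical origins. For rational spectral densities, covariance equations on an interval have long been solved by a differential operator together with end-point masses; see Zadeh and Ragazzini (1950), Hájek (1962) and, for continuation of the data outside the interval, Ramm (1990). Section 4.3 adapts this idea to delay equations. A discrete relative is the formula of Gohberg and Semencul (1972).

Combining the Hanson–Wright inequality (Rudelson and Vershynin 2013) with a bound on the spectral density is standard for time series; see Basu and Michailidis (2015) or Lamperski (2023). The deterministic analysis of thresholding on an event of high probability follows Donoho *et al.* (1995). Splitting the scales at a level which depends on the point is the device of Hedberg (1972), in the dyadic form known as Oru's lemma (Brezis and Mironescu 2001).

### 1.4. Structure and notation

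Sections 2 and 3 state the results on the covariance operator and on the estimator. They are proved in Sections 4 and 5, respectively. The Appendix lists the textbook facts on function spaces and wavelets that we use.

We write $\|\cdot\|_p$ and $\|\cdot\|_{m,p}$ for the norms of $L^p$ and $W^{m,p}$, $D$ for the distributional derivative, and $\mathcal Ff(\xi)=\int e^{i\xi t}f(t)\,dt$. Densities are identified with measures, and $\langle f,\mu\rangle=\int f\,d\mu$. The relation $A\lesssim B$ means $A\le CB$, where $C$ may depend on the fixed parameters of the class and of the estimator, but never on $a$, $T$ or the wavelet index. We write $A\sim B$ if $A\lesssim B\lesssim A$.

## 2. Affine stochastic delay differential equations

Put $\chi_a(z)=z-\int_Ie^{zu}\,da(u)$ and $v_0(a)=\sup\{\operatorname{Re}z:\chi_a(z)=0\}$. From the theory of delay equations we need only the following basic facts. For (i) see Hale and Verduyn Lunel (1993, Chapter 7), and for (ii) see Gushchin and Küchler (2000; 2003).

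**Theorem 2.1.** *Suppose $v_0(a)<0$.*

(i) *For every continuous initial function on $I$, the equation $x'(t)=\int_Ix(t+u)\,da(u)$, $t>0$, has a unique solution, and this solution decays exponentially.*

(ii) *Equation (1.1) has a unique stationary solution. It is centred and Gaussian, and its covariance function satisfies*

$$q_a'(t)=\int_Iq_a(t+u)\,da(u)\quad(t>0),\qquad \mathcal Fq_a(\xi)=|\chi_a(i\xi)|^{-2}. \tag{2.1}$$

**Definition 2.1.** *The spaces $\mathcal L^p$, $\mathcal W^{n,p}$ and $\mathcal B^s_{p,1}$ consist of the measures $\gamma_0\delta_0+\gamma_r\delta_{-r}+g$ with $g$ in $L^p(I)$, $W^{n,p}(I)$ and $B^s_{p,1}(I)$, respectively. The norm is $|\gamma_0|+|\gamma_r|$ plus the norm of $g$. For $s,S,\delta>0$ and $1\le p<\infty$ let*

$$M=M(s,p,S,\delta)=\{a:\ \|a\|_{\mathcal B^s_{p,1}}\le S,\ v_0(a)\le-\delta\}.$$

From now on $a\in M$ and $1\le\rho<\infty$. In particular, $\|a\|_{\rm TV}\le N:=(1+r)S$.

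**Lemma 2.2.** *We have $|\chi_a(i\xi)|^{-2}\lesssim(1+\xi^2)^{-1}$ and $\|q_a\|_{L^2(\mathbb R)}+\|q_a\|_{W^{2,\infty}(0,r)}\lesssim1$, with constants depending only on $r,S,\delta$.*

**Definition 2.2.** *For a function $k$ on $[0,r]$ let*

$$K_k\mu(t)=\int_Ik(|t-u|)\,d\mu(u),\qquad t\in I.$$

*The covariance operator is $Q_a=K_{q_a}$, and we put $b=Q_aa$.*

Since $q_a$ is even, (2.1) gives

$$b(-t)=q_a'(t),\qquad 0<t\le r. \tag{2.2}$$

The operators $K_k$ gain two derivatives.

**Lemma 2.3.** *For every integer $n\ge0$ and every $p\in[1,\infty)$,*

$$\|K_k\mu\|_{n+2,p}\lesssim\|k\|_{W^{n+2,p}(0,r)}\,\|\mu\|_{\mathcal W^{n,p}}.$$

The next two theorems contain everything else we need about $Q_a$.

**Theorem 2.4.** *The operator $Q_a:\mathcal L^\rho\to W^{2,\rho}(I)$ is an isomorphism. The norm of its inverse is bounded in terms of $r$, $\rho$ and $N$ alone.*

**Theorem 2.5.** *We have $\|b\|_{B^{s+2}_{p,1}}\lesssim1$.*

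## 3. Construction of the estimator

### 3.1. The general idea

Fix $s_{\max}>2$ and a compactly supported $s_{\max}$-regular wavelet basis $(\psi_\lambda)$ of $L^2(I)$; see Section A.2. The coefficient $b_\lambda=\langle b,\psi_\lambda\rangle$ is estimated by

$$\beta_\lambda=\frac1T\int_I\Big(\int_0^TX(t+u)\,dX(t)\Big)\psi_\lambda(u)\,du .$$

Thresholding these values gives an estimate of $b$, and (2.2) turns it into an estimate of $q_a$.

**Definition 3.1** (Reiss 2005). *Given constants $\kappa,R>0$, set*

$$\varepsilon=\sqrt{\frac{\log T}{T}},\qquad 2^J\sim\varepsilon^{-2},\qquad\kappa_\lambda=\kappa\,2^{-|\lambda|}\varepsilon,$$

$$\hat b=\sum_{|\lambda|\le J}\beta_\lambda\mathbf 1_{\{|\beta_\lambda|>\kappa_\lambda\}}\psi_\lambda,\qquad \hat q(t)=\frac1T\int_0^TX(u)^2du+\int_{-t}^0\hat b(u)\,du,\qquad\hat Q=K_{\hat q}.$$

*If $\hat Q:\mathcal L^\rho\to W^{2,\rho}(I)$ is invertible, put $\tilde a=\hat Q^{-1}\hat b$ and $\hat a_T=\min(1,R/\|\tilde a\|_{\mathcal L^\rho})\,\tilde a$. Otherwise put $\hat a_T=0$.*

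### 3.2. Results

**Theorem 3.1.** *There is a constant $C$, depending only on $r,S,\delta$ and the basis, such that for all $a\in M$, all $\lambda$ and all $T,x>0$,*

$$\mathbb P_a\Big(|\beta_\lambda-b_\lambda|>C\,2^{-|\lambda|}\big(\sqrt{x/T}+x/T\big)\Big)\le2e^{-x}.$$

Taking $x=2\log T$, we see that for $\kappa\ge\kappa^*:=6C$ and $T\ge2$,

$$\mathbb P_a\big(|\beta_\lambda-b_\lambda|>\kappa_\lambda/2\big)\le2T^{-2}\qquad\text{for all }a\in M\text{ and all }\lambda. \tag{3.1}$$

When no such deviation occurs, the error of $\hat b$ obeys a deterministic bound.

**Proposition 3.2.** *Suppose that*

$$0<s\le s_{\max}-2,\qquad\frac1p-\frac1\rho\le\frac{2s}{3\rho}. \tag{3.2}$$

*On the event $E=\{|\beta_\lambda-b_\lambda|\le\kappa_\lambda/2\text{ for all }|\lambda|\le J\}$ we have $\|\hat b-b\|_{2,\rho}\lesssim\varepsilon^{2s/(2s+3)}$.*

Condition (3.2) implies $1/p-1/\rho<s$, so $M$ is bounded in $\mathcal L^\rho$. We can now state the main theorem.

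**Theorem 3.3.** *Let $S,\delta>0$ and $p,\rho\in[1,\infty)$, and assume (3.2). Let $R\ge\sup_{a\in M}\|a\|_{\mathcal L^\rho}$. Let $\kappa$ be any constant for which (3.1) holds for large $T$, for instance any $\kappa\ge\kappa^*$. Then, as $T\to\infty$,*

$$\sup_{a\in M(s,p,S,\delta)}\mathbb E_a\|\hat a_T-a\|_{\mathcal L^\rho}\lesssim\Big(\frac T{\log T}\Big)^{-s/(2s+3)}.$$

### 3.3. Discussion

The original statement has $p,\rho>1$ and asks that $\kappa$ satisfy (3.1) with $T^{-3\rho}$ on the right-hand side, so every $\kappa$ admitted there is admitted here. Our thresholds are those set after Theorem 3.1 of Reiss (2005) and used in its proofs; Proposition 3.2 of that paper prints $\log T$ for $\sqrt{\log T}$.

The original cut-off is $R=S$, and $\|a\|_{\mathcal L^\rho}\le S$ is used as prior knowledge. We give the radius its own letter because the embedding constant need not be one. The condition on $R$ is necessary, since $\|\hat a_T\|_{\mathcal L^\rho}\le R$.

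The case of equality in the second condition of (3.2) deserves a comment. Inequality (6.3) of Reiss (2005) bounds the $B^{s+2}_{p,p/\rho}$-norm by the $B^{s+2}_{p,1}$-norm for $p<\rho$, whereas the embedding goes the other way. Under strict inequality a spare geometric factor makes this harmless, but at equality there is none. Section 5.2 does not use this step and treats both cases alike.

The minimax lower bounds of Reiss (2005, Section 4) are separate results, which we do not reprove.

## 4. Proofs for the covariance operator

We write $q=q_a$ and $\chi=\chi_a$. By (2.1), every finite signed measure $\nu$ on $[-r,T]$ satisfies

$$\operatorname{Var}\langle X,\nu\rangle=\iint q(t-u)\,d\nu(t)\,d\nu(u)=\frac1{2\pi}\int\frac{|\mathcal F\nu(\xi)|^2}{|\chi(i\xi)|^2}\,d\xi. \tag{4.1}$$

### 4.1. Proof of Lemma 2.2

Since $|\chi(i\xi)|\ge|\xi|-N$, the first bound can fail only if $\chi_{a_n}(i\xi_n)\to0$ for some $\xi_n\to\xi\in\mathbb R$ and some measures with $\|a_n\|_{\rm TV}\le N$ and $v_0(a_n)\le-\delta$. As $|\chi_{a_n}(z)|\le|z|+Ne^{r|z|}$, Montel's theorem gives a locally uniformly convergent subsequence. Its limit vanishes at $i\xi$, but not identically, because $\chi_{a_n}(N+1)\ge1$. This contradicts Hurwitz's theorem, for no $\chi_{a_n}$ has a zero in $\{\operatorname{Re}z>-\delta\}$.

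Fourier inversion and Plancherel's identity now give $\|q\|_\infty+\|q\|_2\lesssim1$. By (2.1) and symmetry, $q$ is Lipschitz on $\mathbb R$ with constant $N\|q\|_\infty$. By (2.1) again, $q'$ is Lipschitz on $(0,\infty)$ with constant $N^2\|q\|_\infty$. □

### 4.2. Proof of Lemma 2.3

The atoms are mapped to $k(-t)$ and $k(t+r)$, so only a density $g$ needs attention. On $(-r,r)$ we have $D^2k(|\cdot|)=k''(|\cdot|)+2k'(0)\delta_0$. Hence

$$(K_kg)''=K_{k''}g+2k'(0)g.$$

Minkowski's inequality gives $\|K_hg\|_p\le2\|h\|_p\|g\|_1$ for $h=k$ and $h=k''$. Together with $|k'(0)|\lesssim\|k\|_{2,p}$, this settles the case $n=0$.

For $n\ge1$, integration by parts gives

$$(K_kg)'=K_k\big(g'+g(-r)\delta_{-r}-g(0)\delta_0\big).$$

The measure in brackets has $\mathcal W^{n-1,p}$-norm $\lesssim\|g\|_{n,p}$, so the claim follows by induction. □

### 4.3. Proof of Theorem 2.4

The operator is bounded by Lemmas 2.2 and 2.3. It is injective, because $Q_a\mu=0$ forces $\mathcal F\mu=0$ by (4.1). It remains to solve $Q_a\mu=f$ for $f\in W^{2,\rho}(I)$, with a bound on $\mu$.

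Define convolution operators on the real line by

$$PF(t)=\int_IF(t+u)\,da(u),\qquad P^*F(t)=\int_IF(t-u)\,da(u),$$

and put $L=D-P$ and $L^*=-D-P^*$. These operators commute, and $L^*L$ has Fourier multiplier $|\chi(i\xi)|^2$.

Continue $f$ to a continuous function $F$ on $\mathbb R$ by solving

$$LF=0\ \text{ on }(0,\infty),\qquad L^*F=0\ \text{ on }(-\infty,-r).$$

The first equation is that of Theorem 2.1(i), and the second is the same equation for $t\mapsto F(-r-t)$. Thus $F$ exists and is integrable and Lipschitz. We claim that the solution is

$$\mu=L^*LF=LL^*F=-D^2F+H,\qquad\text{where }H=(P-P^*)F'+P^*PF.$$

The function $LF$ vanishes on $(0,\infty)$, and $P^*$ uses only values to the right of its argument. Hence $L^*LF=0$ on $(0,\infty)$. Symmetrically, $LL^*F=0$ on $(-\infty,-r)$. So $\mu$ is supported in $I$.

To the left of $I$, on $I$, and to the right of $I$, the derivative $F'$ equals $-P^*F$, $f'$ and $PF$, respectively. Each piece is locally absolutely continuous. Taking account of the two jumps, we find

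$$\mu=(H-f'')\mathbf 1_I+\big(f'(0)-PF(0)\big)\delta_0-\big(f'(-r)+P^*F(-r)\big)\delta_{-r}. \tag{4.2}$$

This formula involves $F$ only on $[-2r,r]$. On that interval, Gronwall's inequality gives $|F|\le e^{Nr}\|f\|_\infty$, and hence $|F'|\le\|f'\|_\infty+Ne^{Nr}\|f\|_\infty$. Therefore $\|\mu\|_{\mathcal L^\rho}\le C(r,\rho,N)\|f\|_{2,\rho}$.

Finally, $\mathcal F(q*\mu)=|\chi(i\cdot)|^{-2}|\chi(i\cdot)|^2\mathcal FF=\mathcal FF$. Thus $q*\mu=F$, and restriction to $I$ gives $Q_a\mu=f$. □

### 4.4. Proof of Theorem 2.5

Let $n=\lfloor s\rfloor+1$, so that $\|a\|_{\mathcal W^{n-1,p}}\lesssim1$. For $m=0,\dots,n-1$, (2.2) and Lemma 2.3 give

$$\|q'\|_{W^{m+2,p}(0,r)}=\|K_qa\|_{m+2,p}\lesssim\|q\|_{W^{m+2,p}(0,r)}.$$

Starting from Lemma 2.2, we gain one derivative at each step and arrive at $\|q\|_{W^{n+2,p}(0,r)}\lesssim1$.

By Lemma 2.3, $Q_a$ is therefore uniformly bounded from $L^p$ to $W^{2,p}$ and from $W^{n,p}$ to $W^{n+2,p}$. By interpolation (A.1), it is uniformly bounded from $B^s_{p,1}$ to $B^{s+2}_{p,1}$. The images of the two atoms are bounded in $W^{n+2,p}\subset B^{s+2}_{p,1}$. □

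## 5. Proof of the upper bound

### 5.1. Proof of Theorem 3.1

We first recall the Gaussian case of the Hanson–Wright inequality, with its proof.

**Lemma 5.1.** *Let $Z$ be a standard Gaussian vector and $\Gamma$ a square matrix. For $x>0$,*

$$\mathbb P\big(|Z^\top\Gamma Z-\mathbb EZ^\top\Gamma Z|>3\|\Gamma\|_{\rm HS}\sqrt x+4\|\Gamma\|x\big)\le2e^{-x}.$$

**Proof.** Symmetrizing $\Gamma$ increases neither norm, so by rotation invariance we may take $\Gamma$ diagonal and non-zero. For $|\tau|\le1/4$ we have $\log\mathbb Ee^{\tau(Z_1^2-1)}=-\tau-\frac12\log(1-2\tau)\le2\tau^2$. If $0<\tau\le1/(4\|\Gamma\|)$, Markov's inequality then shows that each one-sided deviation exceeds $2\tau\|\Gamma\|_{\rm HS}^2+x/\tau$ with probability at most $e^{-x}$. Take $\tau=\min\big(\sqrt x/\|\Gamma\|_{\rm HS},\,1/(4\|\Gamma\|)\big)$. □

By (4.1), Lemma 2.2 and Plancherel's identity, a finite signed measure $\nu$ on $[-r,T]$ satisfies

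$$\operatorname{Var}\langle X,\nu\rangle\lesssim\|f\|_2^2\qquad\text{if }\nu=f\text{ or }\nu=Df\text{ with }f\in L^2(\mathbb R). \tag{5.1}$$

Fix $\lambda$, put $j=|\lambda|$, and extend $\psi_\lambda$ by zero. For $j\ge0$ let $\Psi(t)=\int_{-\infty}^t\psi_\lambda$, and for $j=-1$ let $\Psi=\psi_\lambda$. By (W1) of the Appendix, $\Psi$ is supported in $I$ and $\|\Psi\|_2\lesssim2^{-j}$.

Put $Y(t)=\int_IX(t+u)\psi_\lambda(u)\,du$. The stochastic Fubini theorem gives $T\beta_\lambda=\int_0^TY\,dX$. Take $n$ so large that $h=T/n\le r$, and define

$$U_i=Y(ih),\qquad V_i=X((i+1)h)-X(ih),\qquad0\le i<n.$$

Since $Y$ is continuous and adapted, $U^\top V\to T\beta_\lambda$ in probability as $n\to\infty$. Since $q$ is Lipschitz, dominated convergence and (2.2) give

$$\mathbb E\,U^\top V=T\int_I\frac{q(h-u)-q(-u)}h\,\psi_\lambda(u)\,du\longrightarrow Tb_\lambda .$$

For $c\in\mathbb R^n$ apply (5.1), first with $f=\sum_ic_i\mathbf 1_{(ih,(i+1)h]}$ and then with $f=\sum_ic_i\Psi(\cdot-ih)$. At most $2r/h$ terms of the second sum are non-zero at any point, so the Cauchy–Schwarz inequality bounds its squared norm by $(2r/h)|c|^2\|\Psi\|_2^2$. Applying (5.1) also with $f=\Psi(\cdot-ih)$, we obtain

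$$\operatorname{Var}(c^\top V)\lesssim h|c|^2,\qquad\operatorname{Var}(c^\top U)\lesssim4^{-j}h^{-1}|c|^2,\qquad\operatorname{Var}U_i\lesssim4^{-j}.$$

The pair $(U,V)$ is centred Gaussian, so we may write $U=AZ$ and $V=BZ$ with one standard Gaussian vector $Z$. The three bounds become

$$\|B\|^2\lesssim h,\qquad\|A\|^2\lesssim4^{-j}/h,\qquad\|A\|_{\rm HS}^2\lesssim4^{-j}T/h.$$

Hence $U^\top V=Z^\top\Gamma Z$, where $\Gamma=A^\top B$ satisfies

$$\|\Gamma\|\le\|A\|\|B\|\lesssim2^{-j},\qquad\|\Gamma\|_{\rm HS}\le\|A\|_{\rm HS}\|B\|\lesssim2^{-j}\sqrt T.$$

These bounds do not depend on $n$. Apply Lemma 5.1, let $n\to\infty$, and divide by $T$. □

### 5.2. Proof of Proposition 3.2

Let $d_\lambda=\langle\hat b-b,\psi_\lambda\rangle$. We claim that, on $E$,

$$|d_\lambda|\lesssim\min\big(2^{-|\lambda|}\varepsilon,\ |b_\lambda|\big)\qquad\text{for all }\lambda. \tag{5.2}$$

If $\beta_\lambda$ is kept, then $|d_\lambda|\le\kappa_\lambda/2\le|b_\lambda|$. If $|\lambda|\le J$ and $\beta_\lambda$ is discarded, then $|d_\lambda|=|b_\lambda|\le3\kappa_\lambda/2$. If $|\lambda|=j>J$, then Theorem 2.5 and (W2) give

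$$|d_\lambda|=|b_\lambda|\lesssim2^{-j(s+5/2-1/p)}\le2^{-j}2^{-J/2}\lesssim2^{-j}\varepsilon.$$

This proves (5.2).

With $I_\lambda$ the interval supporting $\psi_\lambda$, define

$$G=\sum_\lambda2^{|\lambda|(s+5/2)}|b_\lambda|\mathbf 1_{I_\lambda}.$$

The intervals of one level have bounded overlap. By (W2) and Theorem 2.5,

$$\|G\|_p\lesssim\sum_j2^{j(s+5/2-1/p)}\Big(\sum_{|\lambda|=j}|b_\lambda|^p\Big)^{1/p}\lesssim1.$$

Put $\theta=3/(2s+3)$. For $m=0,1,2$, (W1) and (5.2) yield

$$\sum_\lambda|d_\lambda\psi_\lambda^{(m)}(t)|\lesssim\sum_j\min\big(2^{3j/2}\varepsilon,\ 2^{-js}G(t)\big)\lesssim\varepsilon^{1-\theta}G(t)^\theta. \tag{5.3}$$

For the last step, split the sum where $2^{j(s+3/2)}=G(t)/\varepsilon$ and add up the two geometric series.

The second condition in (3.2) says precisely that $\theta\rho\le p$. As $I$ is bounded, it follows that $\|G^\theta\|_\rho\lesssim\|G\|_p^\theta\lesssim1$. By (5.3) and dominated convergence, the wavelet series of $\hat b-b$ converges in $W^{2,\rho}$, and its norm is $\lesssim\varepsilon^{1-\theta}=\varepsilon^{2s/(2s+3)}$. □

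### 5.3. Proof of Theorem 3.3

Put $\Delta=\|\hat b-b\|_{2,\rho}+|\hat q(0)-q(0)|$. We first show that

$$\|\hat a_T-a\|_{\mathcal L^\rho}\lesssim\min(1,\Delta). \tag{5.4}$$

The loss never exceeds $2R$, so it suffices to consider $\Delta$ below a fixed small constant. By (2.2), $(\hat q-q)'(t)=(\hat b-b)(-t)$, so $\|\hat q-q\|_{W^{2,\rho}(0,r)}\lesssim\Delta$. Lemma 2.3 then gives $\|\hat Q-Q_a\|_{\mathcal L^\rho\to W^{2,\rho}}\lesssim\Delta$. By Theorem 2.4 and the Neumann series, $\hat Q$ is invertible with $\|\hat Q^{-1}\|\lesssim1$ once $\Delta$ is small enough. The identity

$$\tilde a-a=\hat Q^{-1}\big(\hat b-b-(\hat Q-Q_a)a\big)$$

now gives $\|\tilde a-a\|_{\mathcal L^\rho}\lesssim\Delta$. The cut-off at most doubles this error, because

$$\|\hat a_T-\tilde a\|_{\mathcal L^\rho}=(\|\tilde a\|_{\mathcal L^\rho}-R)_+\le\|\tilde a-a\|_{\mathcal L^\rho}.$$

This proves (5.4).

There are $O(T)$ indices with $|\lambda|\le J$, so (3.1) gives $\mathbb P_a(E^c)\lesssim T^{-1}$. Since $X$ is Gaussian, Lemma 2.2 gives

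$$\mathbb E_a|\hat q(0)-q(0)|^2=\frac2{T^2}\int_0^T\!\!\int_0^Tq(t-u)^2\,dt\,du\le\frac{2\|q\|_2^2}T\lesssim\frac1T.$$

Taking expectations in (5.4) and using Proposition 3.2 on $E$, we conclude that, uniformly in $a\in M$,

$$\mathbb E_a\|\hat a_T-a\|_{\mathcal L^\rho}\lesssim T^{-1}+\varepsilon^{2s/(2s+3)}+T^{-1/2}\lesssim\Big(\frac T{\log T}\Big)^{-s/(2s+3)}.\qquad\square$$

## Appendix

### A.1. Function spaces

The following facts hold on a bounded interval for $1\le p,\rho<\infty$; see DeVore and Lorentz (1993) and Triebel (1983). The Besov norm is $\|f\|_p+\int_0^1t^{-s-1}\omega_n(f,t)_p\,dt$, where $\omega_n$ is the $L^p$-modulus of smoothness of order $n=\lfloor s\rfloor+1$.

We have $\|f\|_\infty\lesssim\|f\|_{1,p}$ and $\|f\|_{2,p}\sim\|f\|_p+\|f''\|_p$. For $s>0$ there are continuous embeddings $W^{\lfloor s\rfloor+1,p}\subset B^s_{p,1}\subset W^{\lfloor s\rfloor,p}$, and $B^s_{p,1}\subset L^\rho$ if $s>1/p-1/\rho$.

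For integers $m\ge0$ and $n>s>0$, real interpolation gives

$$(W^{m,p},W^{m+n,p})_{s/n,\,1}=B^{m+s}_{p,1}. \tag{A.1}$$

We use this for $m=0$ and $m=2$.

### A.2. Wavelets

As in Reiss (2005), $(\psi_\lambda)$ is a compactly supported, boundary-corrected orthonormal basis of $L^2(I)$ of regularity $s_{\max}>2$; see Cohen *et al.* (1993). The level of $\lambda$ is $|\lambda|\ge-1$, and level $-1$ holds the scaling functions. We use two standard properties.

**(W1)** Level $j$ has $O(2^j)$ elements. Each $\psi_\lambda$ of that level lies in $C^2(I)$, is supported in an interval $I_\lambda\subset I$ of length $\lesssim2^{-j}$, and satisfies $\|\psi_\lambda^{(m)}\|_\infty\lesssim2^{j(m+1/2)}$ for $m\le2$. The intervals of one level have uniformly bounded overlap. For $j\ge0$ we have $\int\psi_\lambda=0$.

**(W2)** For $0<w\le s_{\max}$ and $1\le p<\infty$,

$$\|f\|_{B^w_{p,1}}\sim\sum_{j\ge-1}2^{j(w+1/2-1/p)}\Big(\sum_{|\lambda|=j}|\langle f,\psi_\lambda\rangle|^p\Big)^{1/p}.$$
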